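# A Short Proof of the Excess Risk Bound for Transfer Learning in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work gives a short, self-contained proof of the main theorem of Lin and Reimherr [2022], which bounds the excess risk of a two-step transfer estimator in the functional linear model. The proof consists of one variance computation, one quadratic inequality, and the normal equations of the two steps. It treats both covariance assumptions of the theorem together, includes the estimated intercept, and holds simultaneously for all coefficient functions. When the covariance operators share eigenfunctions and have comparable eigenvalues, the same argument covers source samples much larger than the target sample. We also state the conditions that the original theorem leaves implicit and show that they cannot be dropped.

## 1 Introduction

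Regression on functional predictors is difficult when few curves are observed, and data from related tasks offer a natural remedy. A common strategy is to fit one model to the pooled data and then correct it using the target sample. Lin and Reimherr [2022], henceforth LR, developed this strategy for *functional linear regression* (FLR) with coefficient functions in a *reproducing kernel Hilbert space* (RKHS). Their main result, Theorem 1, bounds its excess risk.

The analysis faces two difficulties. First, the pooled sample follows no single linear model, since both the coefficient function and the predictor distribution vary across tasks. Second, the target sample is used twice, so the correction is fitted to residuals that depend on the same data. We handle both with one estimate, which bounds the fluctuation of the least squares gradient at all points simultaneously.

### 1.1 Contributions

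1. We prove LR's upper bound from first principles. Their proof introduces two intermediate functions in each step, splits each error into three parts, uses five lemmas, and revisits those lemmas for the second covariance assumption. Ours bounds each error directly from its normal equation, using two short lemmas and no case distinction.

2. The same proof gives a bound with explicit dependence on the coefficient functions and the second penalty. For comparable covariances with common eigenfunctions, this yields LR's rate with no restriction on the source sample sizes.

3. We make explicit the intercept, moment and norm conditions on which LR's proof relies. Three examples, which are not needed for the proof, show that the theorem is false if any of them is removed.

Sections 2 and 3 describe the model and the estimator, and Section 4 states the results. Appendix A contains the proofs and Appendix B the examples.

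### 1.2 Related Literature

[Cai and Yuan, 2012] established the minimax prediction rate for FLR in an RKHS. Two-step transfer was developed for high-dimensional regression by [Bastani, 2021; Li et al., 2022], and LR combined these two lines of work. Their revised paper [Lin and Reimherr, 2024] omits the target sample from the first step and bounds the norm of the pooled coefficient. We analyze the original estimator. [Wang et al., 2023] studied its analogue in kernel ridge regression, with a bounded kernel, a common covariate distribution and a Bernstein condition on the noise. Recently, [Yang and Zhou, 2026; Wu et al., 2026] proposed other transfer estimators for FLR. We know of no proof of LR's theorem other than their own.

For a single ridge regression, [Mourtada and Rosasco, 2022] gave an elementary analysis by exchangeability. It requires bounded, identically distributed covariates and a well-specified model, all of which can fail in the pooled step.

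Our two lemmas have close precedents. Bounding a variance by the effective dimension is standard [Caponnetto and De Vito, 2007]. Lemma 2 is a version of an operator bound obtained from the second order decomposition of [Lin et al., 2017; Guo et al., 2017], which we derive here from a scalar inequality. [Tong and Ng, 2018] applied the integral operator approach to FLR with one task. What we add is to place the noise and the predictor in one random operator. The resulting gradient bound is uniform, so it can be evaluated at a point that depends on the first step.

## 2 Preliminaries and Notation

### 2.1 Functional Linear Regression

Let $0$ index the target task, let $\mathcal S$ be a finite set of sources, and put $\mathcal S^*=\{0\}\cup\mathcal S$. We observe

$$Y_i^{(l)}=\alpha^{(l)}+\int_{\mathcal T}X_i^{(l)}(t)\beta^{(l)}(t)\,dt+\epsilon_i^{(l)},\qquad i=1,\dots,n_l,\quad l\in\mathcal S^*. \tag{1}$$

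The pairs $(X_i^{(l)},\epsilon_i^{(l)})\in L^2(\mathcal T)\times\mathbb R$ are independent, are identically distributed within each task, and have finite second moments. The errors have mean zero and are uncorrelated with the predictors. The slopes $\beta^{(l)}$ lie in the RKHS $\mathcal H(K)$ of a square integrable kernel $K$, whose integral operator is $L_K$.

Set $x^{(l)}=L_K^{1/2}X^{(l)}$. Denote its mean by $\mu_l$, its covariance operator by $T_l$ (this is LR's $L_{T^{(l)}}$), and its second moment operator by $\Sigma_l=T_l+\mu_l\otimes\mu_l$. As in LR, $T_0$ has a complete orthonormal system of eigenfunctions $\phi_j$, with eigenvalues

$$s_j\asymp j^{-2r}.$$

Here $r>1/2$ because $\sum_j s_j<\infty$. Since $T_0$ is injective, so is $L_K^{1/2}$, which is therefore an isometry of $L^2$ onto $\mathcal H(K)$. We identify each slope with its preimage under this isometry. Then $\int X\beta=\langle x,\beta\rangle$ and $\|\beta\|_K=\|\beta\|$, where unsubscripted inner products and norms are those of $L^2$.

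### 2.2 Problem Setup and Transferability

We work under two standing conditions, imposed on every $l\in\mathcal S^*$.

**(C1)** $\alpha^{(l)}\mu_l=0$.

**(C2)** There is a constant $\kappa$ such that the scores $\zeta_j=\langle x^{(l)}-\mu_l,\phi_j\rangle$ satisfy

$$\mathrm E\big[\big((\epsilon^{(l)})^2+\|x^{(l)}\|^2\big)\zeta_j^2\big]\le\kappa\,\mathrm E\zeta_j^2\qquad\text{for all } j.$$

Both follow from what LR use in their proof. That proof takes the intercepts and the means to be zero, which gives (C1). The variance calculations in their Lemmas 3 and 4 use $\mathrm E\zeta_j^4\lesssim(\mathrm E\zeta_j^2)^2$ and $\mathrm E[\epsilon^2\zeta_j^2]\lesssim\mathrm E\zeta_j^2$. These give (C2) by Cauchy–Schwarz, since $\|x\|^2\le2\|\mu_l\|^2+2\sum_i\zeta_i^2$. Condition (C2) is a coordinatewise form of the moment conditions in [Bach and Moulines, 2013].

The population version of the pooled slope, $\beta_{\mathcal S}$, is defined by

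$$\sum_{l\in\mathcal S^*}n_l\,\Sigma_l\big(\beta^{(l)}-\beta_{\mathcal S}\big)=0, \tag{2}$$

and we put $\delta_{\mathcal S}=\beta^{(0)}-\beta_{\mathcal S}$. LR's bound involves $\|\beta_{\mathcal S}\|_K$, so it presupposes that $\beta_{\mathcal S}$ exists in $\mathcal H(K)$. We consider only slopes for which it does. Transferability is measured by a radius $h\ge0$, and the parameter space is

$$\Theta(h,R)=\Big\{(\beta^{(l)})_{l\in\mathcal S^*}:\ \max_{l}\|\beta^{(0)}-\beta^{(l)}\|\le h,\quad \|\beta^{(0)}\|\le R,\quad \|\beta_{\mathcal S}\|\le R\Big\}.$$

LR absorb the radius $R$ into their constants.

### 2.3 Notation

Let $n_{\mathcal S}=\sum_{l\in\mathcal S}n_l$, $N=n_0+n_{\mathcal S}$ and $p=2r/(2r+1)$. Limits are taken as $n_0\to\infty$, with $\mathcal S$, $K$, the intercepts, and the laws of the predictors and errors held fixed. We write $(a\otimes b)w=\langle b,w\rangle a$, and $\|w\|_A=\langle w,Aw\rangle^{1/2}$ for a nonnegative operator $A$.

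The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $a\lesssim_P b$ if $a\le Vb$, where $V=O_P(1)$ depends on the data only through the predictors and errors. The same $V$ must serve for all slopes under consideration and all values of any free variables.

## 3 Transfer Methodology

LR's estimator consists of two ridge regressions.

**Algorithm 1** ($\mathcal S$-Known Transfer Learning, SKTL).

*Transfer step:*

$$\hat\beta_{\mathcal S}=\operatorname*{argmin}_{\beta}\ \frac1N\sum_{l\in\mathcal S^*}\sum_{i=1}^{n_l}\big(Y_i^{(l)}-\langle x_i^{(l)},\beta\rangle\big)^2+\lambda_1\|\beta\|^2. \tag{3}$$

*Debias step:*

$$\hat\delta_{\mathcal S}=\operatorname*{argmin}_{\delta}\ \frac1{n_0}\sum_{i=1}^{n_0}\big(Y_i^{(0)}-\langle x_i^{(0)},\hat\beta_{\mathcal S}+\delta\rangle\big)^2+\lambda_2\|\delta\|^2. \tag{4}$$

*Output:* $\hat\beta=\hat\beta_{\mathcal S}+\hat\delta_{\mathcal S}$ and $\hat\alpha=\bar Y-\langle\bar x,\hat\beta\rangle$, where bars denote target sample means.

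## 4 Theoretical Results

With expectation taken over a new target observation, the excess risk is

$$\mathcal E(\hat\beta)=\mathrm E\big(Y^{(0)}-\hat\alpha-\langle x^{(0)},\hat\beta\rangle\big)^2-\mathrm E\big(\epsilon^{(0)}\big)^2.$$

### 4.1 Excess Risk of SKTL

LR relate the source and target covariances in one of two ways.

**Assumption 1.** *Each $T_l$ commutes with $T_0$, and $\langle\phi_j,T_l\phi_j\rangle\lesssim s_j$.*

**Assumption 2.** *Each $I-T_0^{-1/2}T_lT_0^{-1/2}$ is Hilbert–Schmidt.*

We use only their common consequence

$$\langle\phi_j,T_l\phi_j\rangle\lesssim s_j\qquad(j\ge1,\ l\in\mathcal S^*). \tag{5}$$

Under Assumption 2, this holds because the left side is at most $s_j\|T_0^{-1/2}T_lT_0^{-1/2}\|_{op}$.

**Theorem 1** (Upper Bound; Theorem 1 of LR). *Let Assumption 1 or 2 hold, and let $n_0/n_{\mathcal S}$ stay bounded away from zero. Take $\lambda_1\asymp N^{-p}$ and $\lambda_2\asymp n_0^{-p}$. For fixed $h$ and $R$, uniformly over $\Theta(h,R)$,*

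$$\mathcal E(\hat\beta)\lesssim_P (n_{\mathcal S}+n_0)^{-\frac{2r}{2r+1}}+n_0^{-\frac{2r}{2r+1}}\,\xi(h,\mathcal S),\qquad \xi(h,\mathcal S)=\Big(\frac h{\|\beta_{\mathcal S}\|_K}\Big)^{\frac2{2r+1}}. \tag{6}$$

*In fact, $\sup_{\Theta(h,R)}\mathcal E(\hat\beta)=O_P(N^{-p})$.*

We set $\xi=\infty$ when $\beta_{\mathcal S}=0$. Theorem 1 is a special case of the following bound.

**Theorem 2** (General Upper Bound). *Suppose that (5) holds and that, for a constant $\gamma\ge1$,*

$$\Sigma_0\preceq\gamma\sum_{l\in\mathcal S^*}\frac{n_l}N\Sigma_l. \tag{7}$$

*Take $\lambda_1\asymp N^{-p}$ and $\lambda_2\gtrsim n_0^{-p}$, and put $B=1+\|\beta_{\mathcal S}\|+\max_{l\in\mathcal S^*}\|\beta^{(l)}-\beta_{\mathcal S}\|$. Then, simultaneously for all slopes,*

$$\mathcal E(\hat\beta)\lesssim_P B^2\Big(N^{-p}+\frac{1+\lambda_2^{-1/(2r)}}{n_0}\Big)+\lambda_2\|\delta_{\mathcal S}\|^2. \tag{8}$$

In Theorem 1 we have $N\asymp n_0$, so its rate has the same order as that of a fit to the target sample alone. Theorem 2 also allows $N\gg n_0$, where a small $h$ improves the order.

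**Corollary 1.** *Suppose the predictors are centered and $T_l\phi_j=a_j^{(l)}\phi_j$ with $a_j^{(l)}\asymp s_j$. Fix $R$, and let $h$ vary with $n_0^{-1/2}\le h\lesssim1$. If $\lambda_1\asymp N^{-p}$ and $\lambda_2\asymp(n_0h^2)^{-p}$, then (6) holds on $\Theta(h,R)$ for arbitrary source sample sizes.*

### 4.2 Role of the Standing Conditions

**Proposition 1.** *The bound (6) in Theorem 1 can fail if any one of the following is removed: (a) condition (C1); (b) condition (C2); (c) either of the two constraints involving $R$.*

**Remark 1.** LR's proof uses $\|\delta_{\mathcal S}\|\lesssim h$, under which either constraint in (c) implies the other with a larger $R$. This inequality is valid for centered predictors whose covariances share the eigenfunctions $\phi_j$. Example (c) shows that it can fail under Assumption 2, and our proofs of Theorems 1 and 2 do not use it. A similar amplification of contrasts by pooling is known in high-dimensional regression [Li et al., 2022; He et al., 2024].

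## 5 Conclusion and Future Work

The excess risk bound for SKTL follows from two normal equations once the least squares gradient is controlled uniformly, and a second moment computation provides that control. We have not revisited LR's lower bound or their aggregation procedure. Our constants depend on the number of sources, and it would be useful to determine the best dependence when this number grows.

## References

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems*, 26:773–781, 2013.

H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67(5):2964–2984, 2021.

T. T. Cai and M. Yuan. Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, 107(499):1201–1216, 2012.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

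Z.-C. Guo, S.-B. Lin, and D.-X. Zhou. Learning theory of distributed spectral algorithms. *Inverse Problems*, 33(7):074009, 2017.

Z. He, Y. Sun, J. Liu, and R. Li. TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153, 2024.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society: Series B*, 84(1):149–173, 2022.

H. Lin and M. Reimherr. On transfer learning in functional linear regression. Early version of arXiv:2206.04277, 2022.

H. Lin and M. Reimherr. On hypothesis transfer learning of functional linear models. *International Conference on Machine Learning*, 2024.

S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18(92):1–31, 2017.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

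H. Tong and M. Ng. Analysis of regularized least squares for functional linear regression model. *Journal of Complexity*, 49:85–94, 2018.

C. Wang, C. Wang, X. He, and X. Feng. Transfer learning for kernel-based regression. arXiv:2310.13966, 2023.

J. Wu, S. Luo, and J.-T. Zhang. Transfer learning for robust functional linear regression. arXiv:2612.09977, 2026.

Y. Yang and Z. Zhou. Transfer learning for functional linear regression via control variates. arXiv:2601.17217, 2026.

## A Appendix: Proofs of the Theorems

Index the two steps by $k=1,2$. Step $k$ uses the $m_k$ observations from the tasks in $\mathcal A_k$, where $(\mathcal A_1,m_1)=(\mathcal S^*,N)$ and $(\mathcal A_2,m_2)=(\{0\},n_0)$. Let $\hat{\mathrm E}_k$ denote the average over these observations and $\mathrm E_k$ its expectation. Define

$$Q_k=\mathrm E_k[x\otimes x]+\lambda_kI,\qquad \hat Q_k=\hat{\mathrm E}_k[x\otimes x]+\lambda_kI,\qquad D_k(b)=(\hat{\mathrm E}_k-\mathrm E_k)\big[(Y-\langle x,b\rangle)x\big].$$

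By (1) and (C1),

$$\mathrm E_k\big[(Y-\langle x,b\rangle)x\big]=\sum_{l\in\mathcal A_k}\frac{n_l}{m_k}\Sigma_l(\beta^{(l)}-b). \tag{9}$$

Under the hypotheses of Theorem 2, the bound $\lambda_k\gtrsim m_k^{-p}$ and (7) give

$$\tau_k^2:=\frac{1+\lambda_k^{-1/(2r)}}{m_k}\lesssim\lambda_k,\qquad Q_k\succeq\gamma^{-1}\Sigma_0+\lambda_kI. \tag{10}$$

### A.1 Proof of Theorem 2

Let $v=\hat\beta_{\mathcal S}-\beta_{\mathcal S}$ and $u=\hat\delta_{\mathcal S}-\delta_{\mathcal S}$, so that $\hat\beta-\beta^{(0)}=u+v$. By (2) and (9), the normal equations of (3) and (4) are

$$\hat Q_1v=D_1(\beta_{\mathcal S})-\lambda_1\beta_{\mathcal S},\qquad \hat Q_2u=D_2(\beta^{(0)}+v)-\Sigma_0v-\lambda_2\delta_{\mathcal S}. \tag{11}$$

We apply Lemma 2 and then Lemma 1 (Section A.4) to each equation, using $\|\lambda_kw\|_{Q_k^{-1}}\le\sqrt{\lambda_k}\|w\|$.

**Transfer step.** The first equation gives $\|v\|_{Q_1}\lesssim_P(\tau_1+\sqrt{\lambda_1})B$. Hence, by (10),

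$$\|v\|_{\Sigma_0}\lesssim_P\sqrt{\lambda_1}\,B,\qquad \|v\|\lesssim_P B. \tag{12}$$

**Debias step.** Lemma 1 holds for all $b$ at once, so it applies at the random point $b=\beta^{(0)}+v$. Also $\|\Sigma_0v\|_{Q_2^{-1}}\le\|v\|_{\Sigma_0}$, because $Q_2=\Sigma_0+\lambda_2I$. Therefore

$$\|u\|_{Q_2}\lesssim_P\tau_2(1+\|v\|)+\|v\|_{\Sigma_0}+\sqrt{\lambda_2}\|\delta_{\mathcal S}\|\lesssim_P(\tau_2+\sqrt{\lambda_1})B+\sqrt{\lambda_2}\|\delta_{\mathcal S}\|. \tag{13}$$

**Excess risk.** The fitted and true regression functions differ at $x$ by $\bar\epsilon+\langle x-\bar x,u+v\rangle$, so

$$\mathcal E(\hat\beta)=\|u+v\|_{T_0}^2+\big(\bar\epsilon-\langle\bar x-\mu_0,u+v\rangle\big)^2. \tag{14}$$

Both $\bar\epsilon^2$ and $\|\bar x-\mu_0\|^2$ have expectation $O(1/n_0)$. Since $T_0\preceq\Sigma_0$ and $1/n_0\le\tau_2^2\lesssim\lambda_2$, it follows that

$$\mathcal E(\hat\beta)\lesssim_P\|u\|_{Q_2}^2+\|v\|_{\Sigma_0}^2+\tau_2^2(1+\|v\|^2).$$

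Substituting (12) and (13) gives (8). □

### A.2 Proof of Theorem 1

The ratio $N/n_0$ is bounded, and (7) holds with $\gamma=\sup N/n_0$ by keeping only the term $l=0$. On $\Theta(h,R)$ we have $\|\delta_{\mathcal S}\|\le2R$ and $B\le1+h+3R$. With $\lambda_2\asymp n_0^{-p}\asymp N^{-p}$, every term of (8) is $O(N^{-p})$. This implies (6), since $\xi\ge0$. □

### A.3 Proof of Corollary 1

Comparability of the eigenvalues gives (5) and (7). By (2), each coordinate of $\delta_{\mathcal S}$ in the basis $\{\phi_j\}$ is a convex combination of the corresponding coordinates of the contrasts $\beta^{(0)}-\beta^{(l)}$, $l\in\mathcal S^*$. Thus

$$\|\delta_{\mathcal S}\|^2\le\sum_{l\in\mathcal S}\|\beta^{(0)}-\beta^{(l)}\|^2\le|\mathcal S|h^2.$$

Moreover, $B\lesssim1$ and $n_0^{-p}\lesssim\lambda_2\lesssim1$. So (8) gives $\mathcal E(\hat\beta)\lesssim_PN^{-p}+n_0^{-p}h^{2/(2r+1)}$. Finally, $h^{2/(2r+1)}\le R^{2/(2r+1)}\xi(h,\mathcal S)$. □

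### A.4 Lemmas

Both lemmas assume the hypotheses of Theorem 2. We fix $k$ and drop it from the notation.

**Lemma 1.** *Simultaneously for all $w,b\in L^2$,*

$$\|(\hat Q-Q)w\|_{Q^{-1}}\lesssim_P\tau\|w\|,\qquad \|D(b)\|_{Q^{-1}}\lesssim_P\tau\Big(1+\max_{l\in\mathcal A}\|\beta^{(l)}-b\|\Big).$$

*Proof.* For task $l$, put $z=(\alpha^{(l)}+\epsilon,\,x)\in\mathbb R\oplus L^2$ and

$$W_l=\frac1m\sum_{i=1}^{n_l}\Big(x_i^{(l)}\otimes z_i^{(l)}-\mathrm E\big[x^{(l)}\otimes z^{(l)}\big]\Big).$$

These operators do not involve the slopes, and

$$(\hat Q-Q)w=\sum_{l\in\mathcal A}W_l(0,w),\qquad D(b)=\sum_{l\in\mathcal A}W_l\big(1,\beta^{(l)}-b\big).$$

By Markov's inequality, it suffices to show $\mathrm E\|Q^{-1/2}W_l\|_{HS}^2\lesssim\tau^2$ for each $l\in\mathcal A$.

Testing $Q\succeq(n_l/m)\,\mu_l\otimes\mu_l$ on $Q^{-1}\mu_l$ gives $\|\mu_l\|_{Q^{-1}}^2\le m/n_l$. Also, (10) gives $Q^{-1}\preceq\gamma(T_0+\lambda I)^{-1}$. Writing $x=\mu_l+(x-\mu_l)$, we obtain

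$$\|x\|_{Q^{-1}}^2\le\frac{2m}{n_l}+2\gamma\sum_j\frac{\zeta_j^2}{s_j+\lambda}.$$

By (C2) and (5), $\mathrm E[\|z\|^2\zeta_j^2]\lesssim s_j$. The summands of $W_l$ are independent and centered, so

$$\mathrm E\|Q^{-1/2}W_l\|_{HS}^2\le\frac{n_l}{m^2}\,\mathrm E\big[\|z\|^2\|x\|_{Q^{-1}}^2\big]\lesssim\frac1m\Big(1+\sum_j\frac{s_j}{s_j+\lambda}\Big)\lesssim\tau^2.$$

The last step uses $\sum_js_j/(s_j+\lambda)\lesssim\int_0^\infty(1+\lambda t^{2r})^{-1}dt\asymp\lambda^{-1/(2r)}$. □

**Lemma 2.** *Simultaneously for all $w\in L^2$, $\ \|w\|_Q\lesssim_P\|\hat Qw\|_{Q^{-1}}$.*

*Proof.* Put $q=\langle w,\hat Qw\rangle$, so that $q\ge\lambda\|w\|^2$. By Lemma 1 and (10), there is $V=O_P(1)$ with $\|(\hat Q-Q)w\|_{Q^{-1}}\le V\sqrt q$ for all $w$. Hence

$$\|w\|_Q^2=q-\langle w,(\hat Q-Q)w\rangle\le q+V\sqrt q\,\|w\|_Q\le q+\tfrac12V^2q+\tfrac12\|w\|_Q^2.$$

Thus $\|w\|_Q^2\le(2+V^2)q\le(2+V^2)\|w\|_Q\|\hat Qw\|_{Q^{-1}}$. □

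## B Appendix: Proof of Proposition 1

Let $\{\phi_i\}$ be the cosine basis of $L^2[0,1]$, and take $K(s,t)=\sum_ii^{-2}\phi_i(s)\phi_i(t)$ and $r=2$. Subscripts on vectors now denote coordinates in this basis. We specify $x$, and the predictor is $X=\sum_i i\,x_i\phi_i$, which has finite second moment in each example.

The errors are zero, each task has $n=M^5$ observations, and $\lambda_1=\lambda_2=\lambda=M^{-4}=n^{-p}$. We take $h=R=1$. In each example $\xi$ stays bounded, so (6) would give $\mathcal E(\hat\beta)=O_P(\lambda)$. We contradict this using $\mathcal E(\hat\beta)\ge s_i(\hat\beta-\beta^{(0)})_i^2$. That inequality follows from the identity (14), which uses neither (C1) nor (C2).

**(a) Without (C1).** Take $\mathcal S=\emptyset$, $\alpha^{(0)}=1$ and $\beta^{(0)}=\phi_2$. Let $x$ be Gaussian with mean $\phi_1$ and $s_i=i^{-4}$.

Comparing the objectives (3) and (4) with their values at zero shows that $\|\hat\beta_{\mathcal S}\|+\|\hat\delta_{\mathcal S}\|=O_P(\lambda^{-1/2})=o_P(\sqrt n)$. The first coordinate of the normal equation of (4) is

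$$\hat{\mathrm E}_2[Yx_1]-\big\langle\hat{\mathrm E}_2[x_1x],\hat\beta\big\rangle=\lambda(\hat\delta_{\mathcal S})_1=o_P(1).$$

Here $\hat{\mathrm E}_2[Yx_1]=1+o_P(1)$ and $\hat{\mathrm E}_2[x_1x]=2\phi_1+O_P(n^{-1/2})$. Hence $\hat\beta_1\to1/2$ in probability, and $\mathcal E(\hat\beta)\ge1/4+o_P(1)$.

**(b) Without (C2).** Take one source, zero intercepts, $\beta^{(0)}=0$ and $\beta^{(1)}=\phi_1$. In both tasks let

$$x=\eta J\phi_1+\eta'\sqrt J\,\mathbf 1\{J\ge2\}\phi_J,\qquad P(J=i)=ci^{-5}\quad(i\ge1),$$

where $\eta,\eta'$ are uniform signs and $\eta,\eta',J$ are independent. The common covariance is diagonal, with $s_1=c\sum_ii^{-3}<5c/4$ and $s_i=ci^{-4}$ for $i\ge2$. Both assumptions hold, and $\beta_{\mathcal S}=\phi_1/2$.

Put $t=(\hat\beta_{\mathcal S})_1$. The observations with $J=1$ contribute at least $(c+o_P(1))\{1/4+(t-1/2)^2\}$ to the minimum in (3). The objective at $\phi_1/2$ tends in probability to $s_1/4<5c/16$. Thus $t\le3/4$ with probability tending to one.

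With probability tending to $ce^{-2c}>0$, the value $J=M$ occurs exactly once in the source sample and never in the target sample. On this event, $(\hat\beta_{\mathcal S})_M$ minimizes

$$b\mapsto\big(\eta M(1-t)-\eta'\sqrt M\,b\big)^2+2Mb^2,$$

so its absolute value is $\sqrt M|1-t|/3$. The debias step leaves this coordinate unchanged. Hence $\mathcal E(\hat\beta)\ge cM\lambda/144$ with probability bounded away from zero.

**(c) Without either norm constraint.** Take one source, zero intercepts, and centered Gaussian predictors with $s_i=i^{-4}$. Let $T_1$ have the same diagonal as $T_0$, with correlation $1/j$ between coordinates $j$ and $2j^2$ for every odd $j\ge3$, and no other correlations. These pairs are disjoint and $\sum_jj^{-2}<\infty$, so $T_1$ is a covariance operator and Assumption 2 holds.

Let $j\to\infty$ through odd values, and set $M=2j^2$ and $\beta^{(0)}-\beta^{(1)}=\phi_j$. Equation (2) becomes $(T_0+T_1)\delta_{\mathcal S}=T_1\phi_j$, whose solution is

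$$\delta_{\mathcal S}=\frac{2j^2-1}{4j^2-1}\,\phi_j+t\,\phi_M,\qquad t=\frac{4j^3}{4j^2-1}\to\infty.$$

Choose either $\beta^{(0)}=0$ or $\beta_{\mathcal S}=\phi_1$, according to which constraint is retained. Then $(\beta_{\mathcal S})_M$ is $-t$ or $0$, respectively, and $B\lesssim t$. By (12) and (13), $\|u\|+\|v\|=O_P(t)$ and $\|v\|_{\Sigma_0}=O_P(\sqrt\lambda\,t)$.

The $M$-th row of each $W_l$ has expected squared norm $O(s_M/n)=O(\lambda^2/M)$. In coordinate $M$ of (11), we may therefore drop $D_k$ and replace $\hat Q_k$ by $Q_k$ at a cost of $o_P(\lambda t)$. The off-diagonal contribution to $(Q_1v)_M$ is at most $\sqrt\lambda\|v\|_{\Sigma_0}/(2j)=o_P(\lambda t)$ in absolute value. Since $s_M=\lambda$, we obtain

$$2v_M=-(\beta_{\mathcal S})_M+o_P(t),\qquad 2u_M=-v_M-t+o_P(t).$$

Thus $(u+v)_M=-t/2-(\beta_{\mathcal S})_M/4+o_P(t)$. In both cases $\mathcal E(\hat\beta)\ge(1/16+o_P(1))\,t^2\lambda$, which is not $O_P(\lambda)$. □
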